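\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{The capacity of a monitoring network for distributed
detection/localization of change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of monitors with limited communication must find, among $D$ destination
addresses, the one whose traffic undergoes a change. We determine the exact exponential
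rate at which $D$ can grow with the length of the observation window. The network is an
arbitrary directed graph with a budget on each link, the same packets may be seen by
several monitors, and any number of rounds is allowed. The rate is given by a max--min
formula in the budgets and in the Jensen--Shannon divergences of the changes. Below this
rate, a rank-based algorithm that forwards the most suspicious addresses succeeds without
knowing any distribution. Above it, no protocol can even detect the attack. For known
distributions, we give matching finite-sample bounds on the optimal probability of
success. As a consequence, when feedback is available, equalling a centralized detector on
all attacks takes $D^{1-1/\rho+o(1)}$ bits per link, where $\rho$ is the fractional cover
number of the routing matrix. Without feedback it takes $D^{1-o(1)}$ bits as soon as two
routes have no monitor in common.
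\end{abstract}

\section{Introduction}

A Distributed Denial of Service attack reaches its target along many routes. Each monitor
of the network sees only a part of the resulting change in traffic, among the fluctuations
of a very large number of other addresses. To identify the target the monitors must pool
their evidence, and they cannot afford to pool their data.

Two kinds of data reduction are in use. One may code the data, for instance with the
sketches of \citet{KSZC}, or one may select a part of them, as in the censoring sensors of
\citet{RWB} and the record filtering of \citet{LR}. The \emph{DTopRank} algorithm of
\citet{LLC} is of the second kind. Each monitor applies a rank test to its time series and
sends the $d$ most significant ones to a collector. In experiments, this came close to a
centralized detector, and its authors suggested repeating the operation along a tree of
monitors. Their theory concerns the null distribution of the test. It leaves open how much
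communication centralized performance requires, what a hierarchy can achieve, and whether
some other protocol would do better than selection.

Lower bounds on communication are available for related problems in which the machines
hold \emph{independent} data, see \citet{Shamir} and \citet{BGMNW}. In that setting,
\citet{AKN} showed that sending the largest coordinates recovers a sparse Gaussian mean
with sublinear communication, and asked whether the resulting tradeoff is optimal. For
deciding whether $K$ independent random subsets of $\{1,\dots,D\}$ have a common element,
the worst-case cost is about $D^{1-1/K}$ bits \citep{BFS,DOR}.

Network monitors do not hold independent data, because a packet is seen by every monitor
on its path. With dependent observations, coding can bring large gains \citep{KM}, and
exact solutions of distributed testing problems, such as that of \citet{AC}, are rare.
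Moreover, the routing matrix in which each route avoids exactly one monitor gives the
number-on-the-forehead model of \citet{CFL}. There the probability of a transcript no
longer factorizes over independent inputs, and the above arguments break down. The
techniques developed for that model do not give sharp exponents for problems like ours.
The randomized lower bound of \citet{Sherstov} for set disjointness is the square root of
the trivial upper bound. The recent regularity method of \citet{WWY} treats three players
and yields the exponent $1/32$, for a different problem.

Our main contribution is the exact threshold for distributed detection/localization, for
every routing matrix, every communication graph and all link budgets
(Theorem~\ref{th:main}). It is attained by \emph{RelayRank}, an iterated form of the
selection step of \emph{DTopRank} with a different statistic and a different aggregation
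rule. No form of sketching, network coding or interaction improves on it. The main
difficulty is the converse, which rests on an inequality for interactive protocols with
overlapping observations (Theorem~\ref{th:board}). To our knowledge, neither the threshold
nor this inequality has appeared before.

Section~\ref{sec:methods} presents the model, the algorithm and the theorems.
Section~\ref{sec:archi} evaluates the threshold for stars, trees and networks with
feedback, and deduces the cost of centralized performance. Section~\ref{sec:poisson}
computes the optimal probability of success inside the critical window for Poisson
traffic. All proofs are in the appendix.

\section{Description of the methods}\label{sec:methods}

The nodes of the network are the collector, numbered $0$, and the monitors $1,\dots,K$,
with $K\geq1$. Traffic is divided into a set $\cR$ of $m\geq1$ \emph{routes}, and node $v$
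sees the routes in $S_v\subseteq\cR$. The sets $S_v$ are the rows of the routing matrix.
They may overlap or be empty. Let $N_{i,r}(t)$ be the number of packets sent to address
$i\in\{1,\dots,D\}$ along route $r$ during sub-interval $t$, and let
$X_{i,r}=(N_{i,r}(t))_{1\leq t\leq P}$, with $D\geq3$ and $P\geq2$. Node $v$ observes
$X_{i,r}$ for all $i$ and all $r\in S_v$. Flow records contain the source and the
destination, so a monitor that knows the routing can form these series.

The $mD$ series are assumed independent. An address is \emph{normal} if each of its series
is i.i.d., with a law on $\mathbb{R}$ that may depend on the address and on the route. It
is \emph{attacked} with \emph{profile} $(\tau,(F_r,G_r)_{r\in\cR})$, where $0<\tau<1$, if
its counts on route $r$ are independent, with law $F_r$ up to time $\lfloor\tau P\rfloor$
and $G_r$ afterwards. A route that the attack does not use has $F_r=G_r$.

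The nodes communicate over a set $\cE$ of directed links. A \emph{protocol} is a finite
sequence of transmissions over these links, in an order fixed in advance. Each message,
possibly blank, is a measurable function of the sender's data, of the messages it has
received and of a shared random seed independent of the data. Link $uv$ has a budget of
$B_{uv}$ bits: for each seed, the sequence of all its messages takes at most $2^{B_{uv}}$
values. At the end the collector outputs $\hat J\in\{0,1,\dots,D\}$, where $0$ means ``no
attack''.

Logarithms are natural, $\log^+=\max(\log,0)$, and $w(T)=\sum_{r\in T}w_r$ for a vector
$w$ and a set $T\subseteq\cR$. We put
\[
L=\lceil2\log D\rceil,\qquad b=(m+1)L,\qquad R=m(K+1),
\]
and assume throughout that $B_{uv}\geq Rb$. For a fixed network this is of the order of
the number of bits needed to name one address.

\subsection{The \emph{RelayRank} method}

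\subsubsection{Local processing}

\paragraph{1. Rank statistic:}
Let $q=\lceil\sqrt P\rceil$. Given a series, a time $s\in\{1,\dots,P-1\}$ and a partition
$\mathcal I$ of $\mathbb R$ into at most $q$ intervals, let $n_l$ be the number of
observations in the $l$-th interval, and $n'_l$ the number of those made up to time $s$.
Define
\begin{equation}\label{eq:W}
\pi(s,\mathcal I)=\binom Ps^{-1}\prod_l\binom{n_l}{n'_l},\qquad
W=(P+1)^{-2q}\max_{s,\mathcal I}\frac1{\pi(s,\mathcal I)} .
\end{equation}
The statistic $W$ depends only on the ranks, allows ties, and can be computed by dynamic
programming. Let $W_{i,r}$ be its value on $X_{i,r}$. Rank tests built from partitions go
back at least to \citet{HHKBG}.

\paragraph{2. Censored table of scores:}
The \emph{score} of address $i$ on route $r$ is
\begin{equation}\label{eq:Z}
Z_{i,r}=\min\{\lfloor\log^+W_{i,r}\rfloor,L\}.
\end{equation}
Each node $v$ keeps a $D\times m$ table. Its entry $(i,r)$ is initially $Z_{i,r}$ if
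$r\in S_v$, and is censored to $0$ otherwise. One row, together with its address, fits in
$b$ bits.

\subsubsection{Relaying and decision in the collector}

\paragraph{3. Relaying:}
There are $R$ rounds. In each round, on each link $uv$, node $u$ sends the
$d_{uv}=\lfloor B_{uv}/(Rb)\rfloor$ rows of its table that have the largest sums, or all
rows if $d_{uv}\geq D$. Ties are broken by address. The receiver replaces each
corresponding row of its table by the entrywise maximum of that row and the one received.
A route seen by several monitors is therefore counted only once.

\paragraph{4. Decision:}
Given $\alpha\in(0,1)$, the collector reports the addresses whose row sum is at least
$\gamma=\log(2^mD/\alpha)$. If exactly one address is reported, it is $\hat J$. Otherwise
$\hat J=0$.

\medskip
As in \emph{DTopRank}, the data tested by the collector have been selected because they
look anomalous. Censoring to $0$ makes this selection harmless.

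\begin{proposition}\label{prop:level}
For all $P$, $D$ and budgets, and any number of attacked addresses, the probability that
RelayRank reports some normal address is at most $\alpha$.
\end{proposition}

\subsection{The capacity of a network}

Let $w\in[0,\infty)^{\cR}$ and $c\in[0,\infty)^{\cE}$. A \emph{schedule} is a finite,
possibly empty, sequence of links. It acts on sets $T_v\subseteq\cR$, initially
$T_v=S_v$. A step that uses link $uv$ has \emph{value} $w(T_u)+c_{uv}$, and replaces $T_v$
by $T_v\cup T_u$. The value of the schedule is the minimum of the values of its steps and
of $w(T_0)$ for the final set $T_0$. The \emph{capacity} is
\begin{equation}\label{eq:cap}
\Lambda(w,c)=\text{the largest value of a schedule.}
\end{equation}
Steps that enlarge no set can be deleted, so schedules of length at most $R$ suffice.
Hence $\Lambda$ is continuous, nondecreasing and positively homogeneous in $(w,c)$.

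To interpret (\ref{eq:cap}), let $D=e^{xP}$ and $B_{uv}=e^{c_{uv}P}$. A node with evidence
$w(T_u)$ per sub-interval can narrow the search down to about $De^{-w(T_u)P}$ addresses.
It can pass this list on when $w(T_u)+c_{uv}>x$. The receiver adds its own evidence and
obtains a shorter list, which may fit through a narrower link.

There is a dual description. A \emph{cut} is a family of sets $T_v$ with
$S_v\subseteq T_v\subseteq\cR$, one for each node. A link $uv$ \emph{crosses} the cut if
$T_u\not\subseteq T_v$.

\begin{proposition}\label{prop:dual}
$\displaystyle\Lambda(w,c)=\min_{\text{cuts}}\ \max\Big\{w(T_0),\
\max_{uv\text{ crossing}}\big(w(T_u)+c_{uv}\big)\Big\}$.
\end{proposition}

The evidence carried by route $r$ is the weighted Jensen--Shannon divergence
\begin{equation}\label{eq:w}
w_r=\tau\,\KL(F_r\|\bar F_r)+(1-\tau)\,\KL(G_r\|\bar F_r),\qquad
\bar F_r=\tau F_r+(1-\tau)G_r ,
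\end{equation}
where $\KL$ is the Kullback--Leibler divergence. Write $\PP_0$ for the law of the data
when all addresses are normal, and $\PP_j$ when only $j$ is attacked. The
\emph{advantage} of a protocol is the average total variation distance
\[
\Adv=\frac1D\sum_{j=1}^D\TV\big(\PP_j(\hat J\in\cdot),\PP_0(\hat J\in\cdot)\big).
\]
For a uniformly chosen target, the probability of correct localization is at most
$\Adv+1/D$. The probability of raising an alarm exceeds the false alarm probability by at
most $\Adv$.

\begin{theorem}\label{th:main}
Fix the network and a profile, and let $w$ be given by (\ref{eq:w}). Let $P\to\infty$ with
\[
P^{-1}\log D\to x\in(0,\infty),\qquad P^{-1}\log B_{uv}\to c_{uv}\in[0,\infty).
\]
\begin{itemize}
\item[(i)] If $x<\Lambda(w,c)$, then RelayRank with $\alpha=1/P$ satisfies
$\PP_j(\hat J=j)\to1$, uniformly in $j\in\{0,\dots,D\}$ and in the laws of the normal
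addresses.
\item[(ii)] If $x>\Lambda(w,c)$ and the counts of the normal addresses have law $\bar F_r$
on each route $r$, then $\Adv\to0$ for every sequence of protocols, even if they are
designed with full knowledge of these laws and of the profile.
\end{itemize}
\end{theorem}

\begin{remark}
RelayRank uses neither the profile nor an optimal schedule, so a single algorithm attains
the minimax threshold for all profiles. A centralized detector corresponds to $S_0=\cR$
and has capacity $w(\cR)$. This special case follows classical lines: see \citet{Gutman}
for the role of the Jensen--Shannon divergence, and \citet{Hajek} for the efficiency of
ranks.
\end{remark}

\subsection{Finite-sample bounds}

When the distributions are known, the same function $\Lambda$ governs the optimal
probability of success. In this subsection the independent records $X_{i,r}$ take values
in any standard Borel space. They have law $\nu_r$ if $i$ is normal, and law $\mu_r$, with
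density $f_r=d\mu_r/d\nu_r$, if $i$ is attacked. In particular, any dependence in time is
allowed. Let
\[
\Lambda^\star=\Lambda\big((\ell_r)_r,(\log B_{uv})_{uv}\big),\qquad
\ell_r=\log^+f_r(\xi_r),
\]
where the $\xi_r\sim\mu_r$ are independent.

\begin{theorem}\label{th:finite}
Let $\varepsilon\in(0,1)$, $\Theta=(m+1)(K+1)(L+1)/\varepsilon$ and
$a=4(m+1)\log\Theta$. Assume that $a\leq\log D$.
\begin{itemize}
\item[(i)] Steps 2--4, run with $W_{i,r}=f_r(X_{i,r})$ and $\alpha=\varepsilon/2$, satisfy
for every $j\geq1$
\[
\PP_j(\hat J=j)\geq\PP(\Lambda^\star\geq\log D+a)-\varepsilon .
\]
\item[(ii)] Every protocol satisfies
$\Adv\leq\PP(\Lambda^\star\geq\log D-a)+\varepsilon$.
\end{itemize}
\end{theorem}

For a fixed network and fixed $\varepsilon$, the slack $a$ is $O(\log\log D)$, whatever
the distributions.

Both converses come from the next inequality. Let $X_r=(X_{1,r},\dots,X_{D,r})$ be all the
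data of route $r$. A \emph{board} is a sequence $\Pi=(Y_1,\dots,Y_n)$ of finite-valued
messages of the form
\[
Y_s=g_s\big((X_r)_{r\in A_s},Y_1,\dots,Y_{s-1}\big),
\]
where the sets $A_s\subseteq\cR$ and the measurable functions $g_s$ are arbitrary. Let
$h_s=H(Y_s\mid Y_1,\dots,Y_{s-1})$ be the conditional entropy of $Y_s$ under $\PP_0$.

\begin{theorem}\label{th:board}
If $f_r\leq\lambda_r$ for every $r$, then every board satisfies
\[
\frac1D\sum_{j=1}^D\TV\big(\PP_j(\Pi\in\cdot),\PP_0(\Pi\in\cdot)\big)
\leq(m+1)\,\kappa^{1/(2m+2)},\qquad
\kappa=\frac1D\sum_{s=1}^nh_s\prod_{r\in A_s}\lambda_r .
\]
\end{theorem}

\begin{remark}
A message is charged only for the routes that its writer sees, although through earlier
messages it depends on all of them. The proof builds a random box of inputs, with about
$\lambda_r$ versions of route $r$, on which the whole board is constant. Boxes are a
standard tool for overlapping inputs. The Cauchy--Schwarz argument of \citet{BNS} allows
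interaction, but pays for each bit in proportion to the volume of the box. An argument of
Wigderson \citep[see][]{BHK} exploits the smaller size of the faces, but is limited to
one-way protocols. Here the box is rebuilt after each message, and the cost is that of one
face for any number of rounds. The resampling operation itself is the one used in
dependent random choice \citep{FS} and in the copy lemma of \citet{ZY}.
\end{remark}

\section{Application to monitoring architectures}\label{sec:archi}

In this section and the next, $S_0=\emptyset$ and each route is seen by some monitor. The
\emph{one-way star}, which is the architecture of \emph{DTopRank}, has the links $k0$,
$1\leq k\leq K$. We say that a network \emph{has feedback} if it is strongly connected, as
is a star with links in both directions.

\subsection{Description of the capacities}

\begin{corollary}\label{cor:forms}
Let $w^\star=\max_kw(S_k)$.
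\begin{itemize}
\item[(a)] For the one-way star, with $\cK$ ranging over nonempty sets of monitors,
\[
\Lambda(w,c)=\max_{\cK}\ \min\Big\{w\Big(\bigcup_{k\in\cK}S_k\Big),\
\min_{k\in\cK}\big(w(S_k)+c_{k0}\big)\Big\}.
\]
\item[(b)] For a tree directed towards the collector, define $T_v$ recursively as the
union of $S_v$ and of the sets $T_u$ of those children $u$ of $v$ for which
$w(T_u)+c_{uv}>x$. Then $\Lambda(w,c)>x$ if and only if $w(T_0)>x$.
\item[(c)] With feedback and $c_{uv}=c$ on all links,
$\Lambda(w,c)=\min\{w(\cR),w^\star+c\}$.
\item[(d)] If every monitor has a path to the collector, then $\Lambda(w,0)=w^\star$.
\end{itemize}
\end{corollary}

Part (b) settles the hierarchical scheme suggested by \citet{LLC}. Part (d) applies to
every protocol that sends $D^{o(1)}$ bits, and thus to \emph{DTopRank} with a fixed $d$
and counts coded on $D^{o(1)}$ bits. Such a protocol cannot exceed the capacity of the
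best single monitor, which a Bonferroni combination of efficient local tests already
attains. The gain from aggregation observed by \citet{LLC} with $d=1$ therefore cannot be
a gain in capacity. For that, the lists must have length polynomial in $D$.

\subsection{Cost of centralized performance}

Fix $x\in(0,\log2)$ and give each link $D^{\beta+o(1)}$ bits, so that $c_{uv}=\beta x$.
Call $\beta\geq0$ \emph{sufficient} if $\Lambda(w,c)>x$ for every profile with $w(\cR)>x$,
that is, for every attack within the centralized capacity. For a set $\cK$ of monitors,
the \emph{fractional cover number} $\rho(\cK)$ is the minimum of $\sum_{k\in\cK}y_k$ over
the weights $y_k\geq0$ such that $\sum_{k\in\cK:\,r\in S_k}y_k\geq1$ for all $r\in\cR$. It
is infinite if there are no such weights. Let $\rho=\rho(\{1,\dots,K\})$, and let $\cK_r$
be the set of monitors that see route $r$.

\begin{corollary}\label{cor:cost}
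With feedback, $\beta$ is sufficient if and only if $\beta\geq1-1/\rho$. For the one-way
star, $\beta$ is sufficient if and only if $\beta\geq1-1/\max_r\rho(\cK_r)$. In both
cases, for any smaller $\beta$ some profile satisfies $\Lambda(w,c)<x<w(\cR)$.
\end{corollary}

For $K\geq2$ monitors that share the traffic without overlap, as in the real-data
experiment of \citet{LLC}, the exponent is $1-1/K$ with feedback and $1$ without. The
one-way exponent equals $1$ whenever two routes have no common monitor. Overlap lowers
both exponents. For three monitors and three routes, one through each pair of monitors,
they are $1/3$ and $1/2$.

\section{Application to Poisson traffic}\label{sec:poisson}

Theorem~\ref{th:finite} is precise enough to describe the transition itself. We illustrate
this on a homogeneous version of the synthetic model of \citet{LLC}. Normal counts are
Poisson with mean $\theta>0$. After time $\lfloor\tau P\rfloor$, the attack multiplies the
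mean by $\eta>1$ on each route. The parameters are known, and every monitor sees exactly
$n$ routes, with $1\leq n<m$. Put
\[
\iota=(1-\tau)\theta(\eta\log\eta-\eta+1),\qquad
\sigma^2=(1-\tau)\eta\theta(\log\eta)^2 .
\]

\begin{corollary}\label{cor:window}
Let $P^{-1}\log D\to x\in(n\iota,m\iota)$, where $x/\iota$ is not an integer. Let all
links have the same budget $B$, with
$\log(D/B)=n\iota P+y\sigma\sqrt P+o(\sqrt P)$ for some $y\in\mathbb R$. Let
$(\chi_r)_{r\in\cR}$ be independent standard normal variables and
$\cK(y)=\{k:\chi(S_k)>y\}$. Then the optimal probability of localizing a uniformly chosen
target converges to $\PP(\cK(y)\neq\emptyset)$ with feedback, and to
$\PP\big(|\bigcup_{k\in\cK(y)}S_k|>x/\iota\big)$ for the one-way star.
\end{corollary}

With feedback, it is enough that one monitor has the target on its list. Without feedback,
the monitors that have it on their lists must together see enough routes.

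\section{Conclusion}

The number of addresses that a monitoring network can handle has an exact exponent, given
equivalently by the best schedule and by the smallest cut. Forwarding the most suspicious
addresses, the principle behind \emph{DTopRank}, attains this exponent on every network
once it is iterated and combined with an efficient rank statistic. Knowledge of the
distributions does not improve the minimax threshold, and neither does any coding of the
traffic that monitors have in common.

The results assume independent routes and put no limit on local computation. The slack in
Theorem~\ref{th:finite} grows with the number of routes, and is too large to give numerical
predictions at the scale of the experiments of \citet{LLC}. Finally, suppose that
overlapping monitors keep only their total count for each address. The converses then
still apply, but we do not claim that they remain tight.

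\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop:level} and analysis of the algorithm}

\begin{lemma}\label{lem:rank}
For an i.i.d. series, $\PE W\leq1$. For the series of an attacked address on route $r$ and
every $\delta>0$, $\PP(\log W\geq(w_r-\delta)P)\to1$ as $P\to\infty$.
\end{lemma}

\noindent\emph{Proof.} For an i.i.d. series, condition on the order statistics. The
partitions $\mathcal I$ induce at most $P^{q-1}$ groupings of the observed values. For a
fixed grouping and a fixed $s$, the vector $(n'_l)_l$ is multivariate hypergeometric, and
$\pi(s,\mathcal I)$ is the probability of its observed value. The conditional mean of
$1/\pi(s,\mathcal I)$ is thus the number of possible values of this vector, which is at
most $(P+1)^q$. Bounding the maximum in (\ref{eq:W}) by a sum gives $\PE W\leq1$.

For an attacked series, drop the index $r$ and let $\varphi$ be the binary entropy
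function. Fix a finite partition $\mathcal I$ into intervals, which is admissible for
large $P$. By Stirling's formula and the law of large numbers,
$-P^{-1}\log\pi(\lfloor\tau P\rfloor,\mathcal I)$ converges in probability to
\begin{equation}\label{eq:quant}
\varphi(\tau)-\sum_{I\in\mathcal I:\,\bar F(I)>0}\bar F(I)\,
\varphi\big(\tau F(I)/\bar F(I)\big).
\end{equation}
Take a refining sequence of such partitions that generates the Borel sets. Under $\bar F$,
the ratios $\tau F(I)/\bar F(I)$ form a bounded martingale with limit $\tau\,dF/d\bar F$.
Hence (\ref{eq:quant}) tends to
$\varphi(\tau)-\int\varphi(\tau\,dF/d\bar F)\,d\bar F$, which equals (\ref{eq:w}). Since
$2q\log(P+1)=o(P)$, the claim follows. \eop

In the rest of this subsection we use only that the $W_{i,r}$ are independent and
nonnegative, with mean at most $1$ for normal $i$. This also holds for
$W_{i,r}=f_r(X_{i,r})$. For normal $i$ we have
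$\PE e^{Z_{i,r}}\leq\PE\max(1,W_{i,r})\leq2$. By Markov's inequality, the number $C(y)$ of
normal addresses with $\sum_rZ_{i,r}\geq y$ satisfies
\begin{equation}\label{eq:count}
\PE\,C(y)\leq2^mDe^{-y}.
\end{equation}
Every entry of every table is at all times either $0$ or the true score. So, in any table,
at most $C(y)$ normal addresses have a row sum of $y$ or more. Taking $y=\gamma$ proves
Proposition~\ref{prop:level}.

\begin{lemma}\label{lem:relay}
Let $j\geq1$, let $z$ be a possible value of $Z_j=(Z_{j,r})_r$, and put
$\Lambda_z=\Lambda(z,\log B)$. If $\Lambda_z\geq\gamma$, then
\[
\PP_j(\hat J\neq j\mid Z_j=z)\leq\alpha+2R^2b\cdot2^mDe^{-\Lambda_z}.
\]
\end{lemma}

\noindent\emph{Proof.} Take an optimal schedule $u_1v_1,\dots,u_nv_n$ for $(z,\log B)$,
with $n\leq R$. Let $T_v^s$ be its sets after $s$ steps, and let $y_s=z(T^{s-1}_{u_s})$.
The scores of the normal addresses are independent of $Z_j$, and
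$d_{uv}\geq B_{uv}/(2Rb)$. Thus, by (\ref{eq:count}),
\[
\PP_j\big(C(y_s)\geq d_{u_sv_s}\mid Z_j=z\big)
\leq2Rb\cdot2^mDe^{-y_s-\log B_{u_sv_s}}\leq2Rb\cdot2^mDe^{-\Lambda_z}.
\]
Suppose that none of these $n$ events occurs. We show by induction that, after round $s$,
the entry $(j,r)$ at each node $v$ equals $z_r$ for all $r\in T_v^s$. At the start of
round $s$, the row of $j$ at $u_s$ has sum at least $y_s$. Fewer than $d_{u_sv_s}$ other
rows have such a sum, so this row is sent to $v_s$, as required. At the end, the row of
$j$ at the collector has sum at least $z(T_0^n)\geq\Lambda_z\geq\gamma$, and $j$ is
reported. The probability that another address is reported is at most $\alpha$. \eop

To handle rounding and truncation we use the following fact. Let $w,z,c$ be nonnegative
vectors and $\delta,y\geq0$. Then
\begin{equation}\label{eq:trunc}
z_r\geq\min(w_r-\delta,y)\ \text{ for all }r
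\quad\Longrightarrow\quad
\Lambda(z,c)\geq\min\{\Lambda(w,c)-m\delta,\,y\}.
\end{equation}
Indeed $z(T)\geq\min\{w(T)-m\delta,y\}$ for every $T$, and we apply this along an optimal
schedule for $(w,c)$.

\subsection{Proof of Proposition \ref{prop:dual}}

Take a cut $(T_v)$, and let $y$ be the maximum associated with it in the statement. As
long as a schedule uses no crossing link, its set at each node $v$ stays inside $T_v$.
Hence either its first crossing step has value at most $y$, or it has no such step and its
final set at the collector has weight at most $y$. This gives $\Lambda(w,c)\leq y$.

Conversely, start from $T_v=S_v$. As long as some link $uv$ satisfies
$T_u\not\subseteq T_v$ and $w(T_u)+c_{uv}>\Lambda(w,c)$, use it. The process stops at a
cut whose crossing links all satisfy $w(T_u)+c_{uv}\leq\Lambda(w,c)$. Moreover
$w(T_0)\leq\Lambda(w,c)$, since otherwise the schedule just built would have a value
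larger than $\Lambda(w,c)$. \eop

\subsection{Proof of Theorem \ref{th:board}}

Let $Q_r=\nu_r^{\otimes D}$ be the law of $X_r$ under $\PP_0$, and fix integers
$t_r\geq2$. A \emph{box} is a random array
$\mathbf X=(X_r^k:r\in\cR,\ 1\leq k\leq t_r)$, where each \emph{version} $X_r^k$ takes
values in the same space as $X_r$. A \emph{cell} is an index
$\mathbf k=(k_r)_r\in\prod_r\{1,\dots,t_r\}$. It determines a complete data set
$X^{\mathbf k}=(X_r^{k_r})_r$.

For a collection $U$ of versions and a random variable $V$, put
\[
\Delta(U\mid V)=\PE\,\KL\big(\mathrm{Law}(U\mid V)\,\big\|\,Q\big),
\]
where $Q$ is the product of the corresponding laws $Q_r$. Write $\Delta(U)$ when there is
no conditioning. The chain rule for relative entropy gives
\begin{align}
\Delta(U,U'\mid V)&=\Delta(U\mid V)+\Delta(U'\mid U,V),\label{eq:chain}\\
\Delta(U\mid V,V')&=\Delta(U\mid V)+I(U;V'\mid V),\label{eq:cond}
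\end{align}
where $U,U'$ are disjoint collections and $I$ is the mutual information. In particular
$\Delta(U_1,\dots,U_t\mid V)\geq\sum_k\Delta(U_k\mid V)$, with equality if the $U_k$ are
independent given $V$.

\begin{lemma}\label{lem:box}
For every board there exist a box $\mathbf X$ and a random variable $\Pi$ on the same
probability space such that:
\begin{itemize}
\item[(a)] for every cell $\mathbf k$, the data set $X^{\mathbf k}$ has law $\PP_0$, and
the board computed from it equals $\Pi$ almost surely;
\item[(b)] $\Delta(\mathbf X\mid\Pi)\leq2\sum_{s}h_s\prod_{r\in A_s}t_r$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} We use induction on the number of messages. With no message, take
independent versions with laws $Q_r$. Suppose that $(\mathbf X,\Pi)$ satisfies (a) and (b)
for the first $s-1$ messages.

\paragraph{Resampling one route.}
Fix a route $r$ and write $\mathbf X=(U,X_r^1,\dots,X_r^{t_r})$, where $U$ contains the
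versions of the other routes. Let $k^*$ be an index that minimizes
$\Delta(X_r^k\mid U,\Pi)$. This index is not random. By (\ref{eq:chain}) and
superadditivity,
\begin{equation}\label{eq:before}
\Delta(\mathbf X\mid\Pi)\geq\Delta(U\mid\Pi)+t_r\,\Delta(X_r^{k^*}\mid U,\Pi).
\end{equation}
Let $V$ be a finite-valued function of $(U,X_r^{k^*},\Pi)$. Keep $(U,\Pi,V)$, and replace
the versions of route $r$ by $t_r$ conditionally independent draws $\tilde X_r^k$ from the
law of $X_r^{k^*}$ given $(U,\Pi,V)$. Call the new box $\tilde{\mathbf X}$. By
construction,
\begin{equation}\label{eq:same}
(U,\tilde X_r^k,\Pi,V)\ \text{ has the same law as }\ (U,X_r^{k^*},\Pi,V)
\quad\text{for every }k .
\end{equation}
A cell involves only one version of route $r$, so $(\tilde{\mathbf X},\Pi)$ still
satisfies (a). By (\ref{eq:chain}), (\ref{eq:cond}) and (\ref{eq:before}),
\begin{align}
\Delta(\tilde{\mathbf X}\mid\Pi)\leq\Delta(\tilde{\mathbf X}\mid\Pi,V)
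&=\Delta(U\mid\Pi,V)+t_r\,\Delta(X_r^{k^*}\mid U,\Pi,V)\nonumber\\
&\leq\Delta(\mathbf X\mid\Pi)+I(U;V\mid\Pi)+t_r\,I(X_r^{k^*};V\mid U,\Pi)\nonumber\\
&\leq\Delta(\mathbf X\mid\Pi)+t_r\,H(V\mid\Pi).\label{eq:cost}
\end{align}
The last line holds because the two mutual informations add up to
$I(U,X_r^{k^*};V\mid\Pi)\leq H(V\mid\Pi)$.

\paragraph{Making the next message constant.}
If $A_s=\emptyset$, the next message is a function of $\Pi$ and there is nothing to do.
Otherwise let $A_s=\{r_1,\dots,r_p\}$. For the current box, let
\[
Y(\mathbf k)=g_s\big((X_r^{k_r})_{r\in A_s},\Pi\big)
\]
be the next message in cell $\mathbf k$. Whenever (a) holds, $(X^{\mathbf k},\Pi)$ has the
joint law under $\PP_0$ of the data and the first $s-1$ messages. Therefore
$H(Y(\mathbf k)\mid\Pi)=h_s$ for every cell.

We resample the routes $r_1,\dots,r_p$ in turn, and maintain the following property:
before stage $l$, almost surely, $Y(\mathbf k)$ depends on $\mathbf k$ only through
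$k_{r_l},\dots,k_{r_p}$. For $l=1$ this is the definition of $Y(\mathbf k)$.

At stage $l$, resample route $r_l$, taking for $V$ the array of the values $Y(\mathbf k)$
on the cells with $k_{r_l}=k^*$. By the property, this array is indexed by
$(k_{r_{l+1}},\dots,k_{r_p})$. Hence
\[
H(V\mid\Pi)\leq t_{r_{l+1}}\cdots t_{r_p}\,h_s .
\]
By (\ref{eq:same}), for each $k$, the messages in the new cells with $k_{r_l}=k$ are
almost surely given by this same array $V$. They thus depend only on
$k_{r_{l+1}},\dots,k_{r_p}$, which is the property for stage $l+1$.

At stage $p$, the array $V$ has a single entry, and this entry is the $s$-th message in
every cell of the final box $\mathbf X'$. So $\mathbf X'$ and $\Pi'=(\Pi,V)$ satisfy (a)
for $s$ messages. We add up (\ref{eq:cost}) over the stages, keeping the conditioning on
$V$ at the last one. Since all $t_r\geq2$,
\[
\Delta(\mathbf X'\mid\Pi')\leq\Delta(\mathbf X\mid\Pi)
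+h_s\sum_{l=1}^pt_{r_l}\cdots t_{r_p}
\leq\Delta(\mathbf X\mid\Pi)+2h_s\prod_{r\in A_s}t_r .
\]
This is (b) for $s$ messages. \eop

We now prove the theorem. Note that $\lambda_r\geq1$, because $f_r$ is a density. Let
$\omega\geq2$, and apply Lemma~\ref{lem:box} with
$t_r=\lceil\omega\lambda_r\rceil\leq2\omega\lambda_r$. Then
\[
\Delta(\mathbf X)\leq\Delta(\mathbf X\mid\Pi)\leq2(2\omega)^m\kappa D .
\]
Let $X_{j,r}^k$ be the record of address $j$ in the version $X_r^k$. The average over all
cells of the likelihood ratio $d\PP_j/d\PP_0$ is
\[
\Psi_j=\prod_{r\in\cR}\Psi_{j,r},\qquad
\Psi_{j,r}=\frac1{t_r}\sum_{k=1}^{t_r}f_r(X_{j,r}^k).
\]
In what follows, $\PE$ refers to the law of $(\mathbf X,\Pi)$. Let $\mathcal C$ be a set
of values of the board. By (a), for each cell $\mathbf k$,
\[
\PP_j(\Pi\in\mathcal C)
=\PE\Big[\mathbf 1(\Pi\in\mathcal C)\prod_rf_r(X_{j,r}^{k_r})\Big].
\]
Averaging over the cells gives
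\begin{equation}\label{eq:tv}
\PP_0(\Pi\in\mathcal C)-\PP_j(\Pi\in\mathcal C)
=\PE\big[(1-\Psi_j)\mathbf 1(\Pi\in\mathcal C)\big]\leq\PE(1-\Psi_j)_+ .
\end{equation}
Thus $\PE(1-\Psi_j)_+$ bounds the $j$-th total variation distance.

The variable $(1-\Psi_j)_+$ takes values in $[0,1]$ and depends only on
$(X_{j,r}^k)_{r,k}$. Suppose first that these records were independent with laws $\nu_r$.
Then $\Psi_{j,r}$ would have mean $1$ and variance at most $\lambda_r/t_r\leq1/\omega$.
Since $(1-\Psi_j)_+\leq\sum_r(1-\Psi_{j,r})_+$, the mean of $(1-\Psi_j)_+$ would be at
most $m/(2\sqrt\omega)$.

Let $\Delta_j$ be the divergence of the actual law of $(X_{j,r}^k)_{r,k}$ from this
product law. Pinsker's inequality gives
$\PE(1-\Psi_j)_+\leq m/(2\sqrt\omega)+\sqrt{\Delta_j/2}$. The reference law $Q$ is a
product over the addresses, so $\sum_j\Delta_j\leq\Delta(\mathbf X)$. By Jensen's
inequality,
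\begin{equation}\label{eq:omega}
\frac1D\sum_{j=1}^D\PE(1-\Psi_j)_+\leq\frac m{2\sqrt\omega}+\sqrt{(2\omega)^m\kappa}.
\end{equation}
Put $\vartheta=\kappa^{1/(2m+2)}$. If $\vartheta>1/2$, the theorem is trivial. If
$\vartheta=0$, let $\omega\to\infty$. Otherwise take $\omega=1/(2\vartheta^2)\geq2$, for
which the right-hand side of (\ref{eq:omega}) equals
$(m/\sqrt2+1)\vartheta$. \eop

\subsection{Proof of Theorem \ref{th:finite}}

Note that $\Theta\geq16/\varepsilon$, and that $R$ and $b$ are at most
$\varepsilon\Theta$.

\paragraph{Part (i).}
We may take $\xi_r=X_{j,r}$, so that $Z_{j,r}\geq\min(\ell_r-1,L)$. Since
$L\geq\log D+a$, (\ref{eq:trunc}) shows that $\Lambda^\star\geq\log D+a$ implies
$\Lambda(Z_j,\log B)\geq\log D+a-m$. For any $z$ with $\Lambda_z\geq\log D+a-m$,
\[
2^mDe^{-\Lambda_z}\leq(2e)^me^{-a}\leq\Theta^{-7}\leq\alpha .
\]
Hence $\Lambda_z\geq\gamma$, and Lemma~\ref{lem:relay} bounds the conditional probability
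of error by $\alpha+2\varepsilon^3\Theta^{-4}\leq\varepsilon$. This proves (i).

\paragraph{Part (ii): reduction to bounded densities.}
By convexity of total variation, we may fix the seed. Let
$\zeta_r=\min\{\lfloor\log^+f_r\rfloor,L\}$. For $z\in\{0,\dots,L\}^{\cR}$, let
$p_r(z_r)=\mu_r(\zeta_r=z_r)$ and $p(z)=\prod_rp_r(z_r)$. When $p(z)>0$, define $\PP_j^z$
like $\PP_j$, with each $\mu_r$ conditioned on $\{\zeta_r=z_r\}$. Then
$\PP_j=\sum_zp(z)\PP_j^z$, and therefore $\Adv\leq\sum_zp(z)\Adv^z$, where $\Adv^z$ is the
advantage with $\PP_j^z$ in place of $\PP_j$.

Call $z$ \emph{good} if $\Lambda(z,\log B)<\log D-a$ and $p_r(z_r)\geq1/\Theta$ for all
$r$. Since $\zeta_r(\xi_r)\leq\ell_r$, the other vectors $z$ have total mass at most
\[
\PP(\Lambda^\star\geq\log D-a)+m(L+1)/\Theta
\leq\PP(\Lambda^\star\geq\log D-a)+\varepsilon/2 .
\]
It remains to show that $\Adv^z\leq\varepsilon/2$ for every good $z$.

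\paragraph{Part (ii): reduction to a board.}
Fix a good $z$. By Proposition~\ref{prop:dual}, there is a cut $(T_v)$ such that
\begin{equation}\label{eq:cut}
e^{z(T_0)}<De^{-a}\qquad\text{and}\qquad
B_{uv}\,e^{z(T_u)}<De^{-a}\ \text{ for every crossing link }uv .
\end{equation}
Write down, in order, the messages sent on the crossing links, followed by $\hat J$.

We claim that, at any time, everything known to node $v$ is a function of
$(X_r)_{r\in T_v}$ and of the messages written down so far. This is true initially, as
$S_v\subseteq T_v$. A message that reaches $v$ over a crossing link is written down. A
message that reaches $v$ over another link $uv$ is, by induction, a function of
$(X_r)_{r\in T_u}$ and of the written messages, and $T_u\subseteq T_v$. This proves the
claim.

The written sequence is therefore a board, with $A_s=T_u$ for a message sent by $u$, and
$A_s=T_0$ for $\hat J$. Conditioning reduces entropy, so the sum of the $h_s$ over the
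messages on link $uv$ is at most their joint entropy, which is at most $B_{uv}$. The
output contributes at most $\log(D+1)\leq L$.

By (\ref{eq:cut}), no set $A_s$ contains a route with $z_r=L$. The board does not depend
on such routes, so on them we may give the target the law $\nu_r$ without changing the law
of the board. On every other route, the conditioned law has density at most
$e^{z_r+1}/p_r(z_r)$ with respect to $\nu_r$. Thus Theorem~\ref{th:board} applies with
$\lambda_r=\Theta^2e^{z_r}$ for all $r$. By (\ref{eq:cut}) and $|\cE|\leq K(K+1)$,
\[
\kappa\leq\Theta^{2m}(|\cE|+L)\,e^{-a}\leq\Theta^{2m+2}e^{-a}=\Theta^{-(2m+2)} .
\]
As $\hat J$ is part of the board, $\Adv^z\leq(m+1)/\Theta\leq\varepsilon/2$. \eop

\subsection{Proof of Theorem \ref{th:main}}

(i) The case $j=0$ is Proposition~\ref{prop:level}. Let $j\geq1$. Choose $x'$ with
$x<x'<\min\{\Lambda(w,c),2x\}$, and $\delta>0$ with $\Lambda(w,c)-m\delta>x'$. By
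Lemma~\ref{lem:rank}, with probability tending to one,
$Z_{j,r}\geq\min\{(w_r-\delta)P,L\}$ for all $r$. For large $P$, by (\ref{eq:trunc}) and
the continuity and homogeneity of $\Lambda$, this implies
$\Lambda(Z_j,\log B)\geq x'P$. Now $\gamma=xP+o(P)$ and $R^2b=O(P)$. So
Lemma~\ref{lem:relay} bounds the conditional probability of error by
$1/P+e^{-(x'-x)P+o(P)}$. None of these bounds depends on $j$ or on the laws of the normal
addresses.

(ii) Apply Theorem~\ref{th:finite} with $\nu_r=\bar F_r^{\otimes P}$ and
$\mu_r=F_r^{\otimes\lfloor\tau P\rfloor}\otimes G_r^{\otimes(P-\lfloor\tau P\rfloor)}$.
The densities $dF_r/d\bar F_r$ and $dG_r/d\bar F_r$ are bounded, so their logarithms are
integrable under $F_r$ and $G_r$ respectively. By the law of large numbers,
$\ell_r/P\to w_r$ in probability. Hence $\Lambda^\star/P\to\Lambda(w,c)<x$ in probability.
For fixed $\varepsilon$ we have $a=O(\log P)$, and so $\limsup\Adv\leq\varepsilon$. As
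$\varepsilon$ is arbitrary, $\Adv\to0$. \eop

\subsection{Proofs of the corollaries}

\paragraph{Corollary \ref{cor:forms}.}
In (a), a schedule amounts to the choice of the set $\cK$ of monitors that transmit. In
(b), use the links with $w(T_u)+c_{uv}>x$, from the leaves to the root. This schedule
produces the sets $T_v$, and all its steps have value larger than $x$. Conversely, by
induction on its steps, any schedule of value larger than $x$ keeps its set at each node
$v$ inside $T_v$.

In (c) and (d), the empty schedule has value $0$, the first step of any other has value at
most $w^\star+c$, and the final weight is at most $w(\cR)$. For the lower bound, follow a
walk that starts at a monitor attaining $w^\star$ and ends at the collector. Each step has
value at least $w^\star+c$, and the final weight is at least $w^\star$. With feedback the
walk can visit every node, and the final weight is then $w(\cR)$. \eop

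\paragraph{Corollary \ref{cor:cost}.}
By linear programming duality, with $1/\infty=0$,
\begin{equation}\label{eq:lp}
1/\rho(\cK)=\min\Big\{\max_{k\in\cK}w(S_k):\ w\geq0,\ w(\cR)=1\Big\}.
\end{equation}
Every $w\in[0,\log2]^{\cR}$ comes from a profile: take $\tau=1/2$, let $F_r$ be the point
mass at $0$, and let $G_r$ be a suitable Bernoulli law.

Consider a network with feedback. If $w(\cR)>x$, then $w^\star>x/\rho$ by (\ref{eq:lp}).
So every $\beta\geq1-1/\rho$ is sufficient, by Corollary~\ref{cor:forms}(c). If
$\beta<1-1/\rho$, take $w=(x+\delta)w^\circ$, where $w^\circ$ attains (\ref{eq:lp}) for
the set of all monitors. Then $\Lambda(w,c)\leq(x+\delta)/\rho+\beta x<x$ for small
$\delta>0$.

Consider the one-way star. Suppose that $\beta\geq1-1/\rho(\cK_r)$ for all $r$, and let
$w(\cR)>x$. For each $r$ with $w_r>0$, some $k\in\cK_r$ has $w(S_k)>x/\rho(\cK_r)$. This
follows from (\ref{eq:lp}) if $\rho(\cK_r)$ is finite, and from $w_r>0$ otherwise. These
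monitors satisfy $w(S_k)+\beta x>x$, and together they see all routes of positive weight.
So $\Lambda(w,c)>x$ by Corollary~\ref{cor:forms}(a).

Suppose now that $\beta<1-1/\rho(\cK_r)$ for some $r$, and let $w^\circ$ attain
(\ref{eq:lp}) for $\cK_r$. Let $w$ be $(x-\delta)w^\circ$ with $2\delta$ added to
coordinate $r$, so that $w(\cR)=x+\delta$. For small $\delta>0$, each $k\in\cK_r$
satisfies $w(S_k)+\beta x\leq x/\rho(\cK_r)+2\delta+\beta x<x$. The other monitors
together see a weight of at most $x-\delta$. Hence $\Lambda(w,c)<x$. \eop

\paragraph{Corollary \ref{cor:window}.}
We have $\log f_r(X_{j,r})=\sum_{t>\lfloor\tau P\rfloor}
\{N_{j,r}(t)\log\eta-\theta(\eta-1)\}$. By the central limit theorem, the vector
$((\ell_r-\iota P)/(\sigma\sqrt P))_r$ converges in distribution to $(\chi_r)_r$. Fix
$\varepsilon$, so that $a=o(\sqrt P)$. For either sign, the random set
$\{k:\ell(S_k)+\log B\geq\log D\pm a\}$ then converges in distribution to $\cK(y)$.
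Moreover, with probability tending to one, a set $T\subseteq\cR$ satisfies
$\ell(T)\geq\log D\pm a$ if and only if $|T|>x/\iota$. By parts (a) and (c) of
Corollary~\ref{cor:forms}, both probabilities $\PP(\Lambda^\star\geq\log D\pm a)$ converge
to the stated limit. We conclude by applying Theorem~\ref{th:finite} and letting
$\varepsilon\to0$. \eop

\end{document}
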